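# A Kernel Is Worth About One Feature: All-Pattern Capacity of Dense Associative Memory with Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear kernels have been proposed as a way to raise the capacity of dense associative memory. We determine how much the best kernel can gain for independent Gaussian patterns with arbitrary covariance. In our model, every stored pattern must be retrieved from a Euclidean ball of radius $r$, and retrieval sees the query only through $D$ features. In any input dimension and with any retrieval rule, a continuous kernel fixed in advance stores at most $O(\sqrt D)$ times as many patterns as a distance-based Hopfield network on the top $D+1$ principal components. For standard Gaussian patterns of dimension at least $D$, and $r^2=uD$ with fixed $0<u<1/2$, the optimal capacity is $\exp\big(\tfrac D4(2u-1-\log 2u)+O(\log D)\big)$. We also find the optimal exponent for retrieving a list of $L$ candidates, for each fixed $L$ such that $L+1$ is a prime power. The proof derives a birthday bound for arbitrary continuous maps from a two-scale equivariant waist inequality.

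## 1 Introduction

Modern Hopfield Networks (MHNs) store exponentially many patterns, and their update is an attention layer [2–5]. Kernelized models first send patterns and queries through a feature map that is meant to separate the memories better [6, 7]. Zhao and Tang [1] introduced nonlinear phase kernels for this purpose and proved that they retain exponential capacity. Their theorem is a lower bound for one family of kernels, with basins whose guaranteed radius shrinks as the load grows. They name correlated memories and learned kernels as next steps.

The question behind this line of work is how much capacity the best kernel can add. To make it precise, we fix the number $D$ of features and require each memory to have a basin of radius $r$ in the *input* space. A radius measured in feature space could be inflated by rescaling the kernel. When the input dimension $d$ exceeds $D$, as in an attention head, a nonlinear kernel has a great deal of freedom. It can fold all $d$ coordinates into its features at arbitrarily fine scales, whereas a linear map must discard $d-D$ directions.

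We show that for Gaussian memories this freedom is worth at most one extra feature and a factor $O(\sqrt D)$. The bound assumes no smoothness beyond continuity, no norm or precision constraint, and no particular energy function. It requires that all memories be stored and that retrieval depend on the query only through its features.

The contributions are as follows.

- **Optimal capacity over all kernels.** For Gaussian memories with any covariance, we bound the capacity of every continuous kernel. Principal components attain the bound up to one feature and a factor $O(\sqrt D)$ (Theorem 2). The extra feature cannot be removed (Proposition 1).
- **List retrieval.** The same holds for lists of $L$ candidates when $L+1$ is a prime power, with $2^L-1$ extra features and a factor polynomial in $D$ for fixed $L$. This gives exact exponents for isotropic memories.
- **A two-scale waist inequality.** Theorem 1 controls two equivariant systems of equations at two different distances. The second scale is what turns a collision probability into a birthday bound.
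- **Extensions.** We obtain bounds for learned kernels described by finitely many bits and for Lipschitz images of Gaussian memories. For attention read-outs, we also cover discontinuous kernels and random query noise (Corollary 1, Theorem 3).

## 2 Related Work

**Capacity of Modern Hopfield Networks.** Higher-order and exponential interactions give polynomial and exponential capacity [2, 3]. Ramsauer et al. [4] define storage by disjoint balls that are attracted to fixed points, a convention also used in [1]. Lucibello and Mézard [5] analyze thresholds and basins for the dot-product model, and distinguish retrieval of a typical pattern from retrieval of all patterns. Distance-based scores are studied in [8]. Balasubramanian and Shi [9] treat all-pattern storage on manifolds as a geometric birthday problem. Each of these results concerns specified similarity functions.

**Kernelized Models.** U-Hop [6] learns a linear feature map. Hu, Wu and Liu [7] relate its optimal capacity to spherical codes and obtain the order $c^D$ for some $c>1$. Their setting has linear maps, unit-norm patterns and basins in feature space. Phase kernels [1] are nonlinear, act coordinate-wise and have $D=2d$. Our upper bound ranges over all continuous maps. Our lower bound is the standard random-coding argument for multiple packings [10].

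**Waist Inequalities.** Gromov [11] proved that every continuous map from Gaussian space to $\mathbb R^D$ has a fiber whose neighborhoods are as large as those of a subspace of codimension $D$; see also [12, 13]. Akopyan and Karasev [14] extended this to arbitrary covariance using Caffarelli's theorem, and proved a version for odd maps and radial measures. Lui et al. [15] applied waist inequalities to precision and recall in dimension reduction. Such inequalities control one fiber, and most other fibers can be small [16]. For isotropic memories, applying the odd-map inequality to disjoint pairs gives about the square of our capacity bound.

**Origin of the Tools.** We follow Gromov's plan of decomposing a measure into nearly flat pieces, and we use Caffarelli's theorem as in [14]. The topological step combines the tree argument of [11, 12] with the cohomological argument behind the prime-power Tverberg theorem [17]. Equipartitions with other primes appear in [18]. Our flattening argument uses a martingale of means, as in stochastic localization [19]. Lemma 5 is an elementary instance of the expectation-threshold principle [20].

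## 3 Method

### 3.1 Kernels and Memory Patterns

The memories $\psi_1,\dots,\psi_N\in\mathbb R^d$ are independent with law $\mu=\mathcal N(0,\Gamma)$. The eigenvalues of $\Gamma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and we put $\lambda_j=0$ for $j>d$. A *kernel* is a map

$$F:\mathbb R^d\to\mathbb R^D .$$

Unless stated otherwise, $F$ is continuous and is chosen before the memories are drawn. It may depend on $\Gamma$, on $N$ and on the required radius. We write $B(x,r)$ for the closed Euclidean ball.

### 3.2 Storage and Capacity

A *read-out with list size $L$* assigns to each feature vector a set of at most $L$ memory indices. It may depend on the memories in any way. The kernel *stores* the memories with radius $r$ if some read-out returns a list containing $i$ at $F(\varphi)$, for every $i$ and every $\varphi\in B(\psi_i,r)$. Ordinary retrieval is the case $L=1$.

This covers any dynamics whose outcome is determined by the features of the query, at any temperature and for any number of updates. Examples are the MHN iteration in feature space, the U-Hop update, and the S-Hop update of [1], whose kernel is injective.

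We say that points $x_1,\dots,x_k$ *$r$-collide* if the sets $F(B(x_i,r))$ have a common point. Thus $F$ stores the memories exactly when no $L+1$ of them $r$-collide. The *optimal capacity* $N_L(D,r)$ is the largest $N$ for which some kernel stores the memories with probability at least $1/2$.

### 3.3 The Principal-Component Network

Let $\Pi:\mathbb R^d\to\mathbb R^D$ return the coordinates along the top $D$ eigenvectors of $\Gamma$, padded with zeros if $D>d$. The reference network uses the distance-based scores and update

$$S_j(\varphi)=\langle\Pi\psi_j,\Pi\varphi\rangle-\tfrac12|\Pi\psi_j|^2,\qquad \varphi\mapsto\sum_j\operatorname{softmax}_j\big(\beta S(\varphi)\big)\,\psi_j. \tag{1}$$

For list retrieval it returns the $L$ highest scores. Its capacity is governed by

$$q_{L,D}(r)=\mathbb P\Big(\sum_{j\le D}\lambda_j\,\chi^2_{L,j}\le(L+1)r^2\Big), \tag{2}$$

where the $\chi^2_{L,j}$ are independent chi-square variables with $L$ degrees of freedom. This is the probability that $L+1$ projected memories have mean squared distance at most $r^2$ from their centroid.

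### 3.4 Balanced Collisions

Consider $L=1$, and suppose two memories collide with probability $q$. One expects a collision among $q^{-1/2}$ memories. This can fail if all collisions involve one rare set $A$ of patterns, since it may then take about $1/q$ memories to meet $A$. Proposition 1 shows that nonlinear kernels can produce this effect.

We therefore look for collisions in which the two patterns are almost equally far from $A$. In such a collision, either both patterns avoid $A$, or both are near it. The second alternative requires two independent rare events. Equality of the two distances is one more antisymmetric equation, and this accounts for the extra feature.

The collision equations need a solution within distance about $r$ of the pair, while the balancing equation needs one within distance about $r/D$. Theorem 1 provides both at once. For longer lists, we balance every sub-tuple against its translates under a transitive group.

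### 3.5 Theoretical Guarantees

Appendices A and B prove the following for the model above.

- **Ordinary retrieval (Theorem 2).** There is an absolute constant $C$ such that, for all $d$, $D$, $\Gamma$ and $r>0$,
$$\big\lfloor q_{1,D}(r)^{-1/2}\big\rfloor\le N_1(D,r)\le C\sqrt D\;q_{1,D+1}(r)^{-1/2}. \tag{3}$$
The network (1) attains the lower bound. Beyond the upper bound, the storage probability decays exponentially in the load.
- **List retrieval (Theorem 2).** If $L+1$ is a prime power and $\kappa=2^L-1$, then
$$\big\lfloor q_{L,D}(r)^{-1/(L+1)}\big\rfloor\le N_L(D,r)\le C_L\Big(\frac{D^{L\kappa}}{q_{L,D+\kappa}(r)}\Big)^{1/(L+1)}. \tag{4}$$
- **Learned kernels (Corollary 1).** Choosing among $2^P$ continuous kernels after seeing the memories multiplies these upper bounds by at most $P+2$.
- **Random query noise (Theorem 3).** Suppose each memory is queried once with Gaussian noise of variance $\sigma^2$, and one attention step must identify all $N$ targets with probability at least $1/2$. Every fixed measurable kernel then satisfies
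$$\log N\le\tfrac14\sum_{j\le D+1}\log\big(1+\lambda_j/\sigma^2\big)+O\big(\sqrt{D\log(D+1)}\big).$$
Up to rounding, the network (1) reaches $\log N=\tfrac14\sum_{j\le D}\log\big(1+\lambda_j/(2\sigma^2)\big)$.

## 4 Capacity in Standard Settings

### 4.1 Isotropic Memories

Let $\Gamma=I$, $d\ge D$ and $r^2=uD$, and put $J(s)=s-1-\log s$. For $s$ in a compact subset of $(0,1)$, the chi-square lower tail satisfies $\log\mathbb P(\chi^2_n\le sn)=-\tfrac n2J(s)+O(\log n)$. Fix $L$ with $L+1$ a prime power, and fix $0<u<L/(L+1)$. Then (4) gives, uniformly in $d\ge D$,

$$\log N_L(D,r)=\alpha_L(u)\,D+O(\log D),\qquad \alpha_L(u)=\frac{L}{2(L+1)}\,J\Big(\frac{(L+1)u}{L}\Big). \tag{5}$$

For $u\ge L/(L+1)$, the capacity is at most polynomial in $D$.

**Table 1.** The optimal exponent $\alpha_L(u)$ in nats per feature. The last column is the upper bound that follows directly from Gromov's single-fiber inequality.

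| $u$ | $L=1$ | $L=2$ | $L=3$ | $L=7$ | $J(u)/2$ |
|---|---|---|---|---|---|
| 0.01 | 0.733 | 1.072 | 1.249 | 1.524 | 1.808 |
| 0.10 | 0.202 | 0.349 | 0.431 | 0.561 | 0.701 |
| 0.25 | 0.048 | 0.119 | 0.162 | 0.236 | 0.318 |

### 4.2 Correlated Memories

The bounds in (3) depend only on the top $D+1$ eigenvalues. The rest of the spectrum may carry almost all of the variance, yet it does not enter the upper bound.

For $D\ge d$, which includes the choice $D=2d$ in [1], the comparison is elementary. Storage requires disjoint balls, and (1) stores the memories whenever the balls are disjoint. The substance of (3) lies in the range $d>D$.

### 4.3 Uniform Phases

The capacity theorem of [1] takes memories uniform on $[-1,1]^d$. This law is the image of the standard Gaussian under a $\sqrt{2/\pi}$-Lipschitz map. Let $L=1$, $d\ge D$ and $r^2=uD$ with $0<u<1/\pi$. Corollary 1 bounds the exponent per feature of every continuous kernel by $\tfrac14J(\pi u)$.

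Under projection onto $D$ coordinates, two memories collide with probability at most $2^{-D}\operatorname{vol}B(0,2r)\le(2\pi eu)^{D/2}$. This projection therefore reaches the exponent $\tfrac14\log\frac1{2\pi eu}$. The two exponents differ by $(\log2+\pi u)/4$, so no kernel improves the leading term $\tfrac14\log(1/u)$ as $u\to0$.

## 5 Discussion

A kernel can outperform a baseline that is itself suboptimal, such as a dot product dominated by pattern norms. In our model, (1) is the appropriate baseline, and changing the feature map leaves little to gain over it. Changing the read-out has a much larger effect. At $u=0.1$, returning two candidates raises the optimal exponent from $0.202$ to $0.349$.

These results do not contradict the experiments in [1], which use natural images and a 90% success criterion based on reconstruction error. They show which assumptions must fail for a larger gain to be possible. The memories could be non-Gaussian, some memories could be given up, the kernel could have a very long learned description, or later retrieval steps could consult the query again.

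## 6 Conclusion

For Gaussian memories that must all have basins of a prescribed radius, principal components with distance-based scores are nearly optimal among continuous kernels with a given number of features. For isotropic memories, this determines the capacity exponent for ordinary retrieval and for every fixed list size that is one less than a prime power.

### 6.1 Limitations

The requirement that all memories be stored is essential: the bound fails for general read-outs if a small fraction may be lost (Appendix B.6). When $L+1$ is not a prime power, we only have the upper bound inherited from the next admissible list size. The two bounds for random query noise differ by a factor of two in $\sigma^2$. We do not know whether the factor $\sqrt D$ in (3) is necessary. The inverse temperature in (1) is taken sufficiently large, and we do not optimize capacity at a prescribed $\beta$.

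# Appendix

## A Theoretical Framework: Equivariance, Flattening, and the Waist Inequality

We prove a zero theorem for equivariant maps (A.2), construct a continuous family of decompositions into flat measures (A.3), and combine the two (A.4).

### A.1 Notation and Cited Results

| Notation | Description |
|---|---|
| $p$, $H$ | A prime, and a group $H=\mathbb Z_p^s$ with $s\ge1$ |
| $T^H$ | The fixed subspace of a real orthogonal representation $T$ of $H$ |
| $W$ | The space $\{y\in\mathbb R^{\mathbb Z_p}:\sum_iy_i=0\}$, with cyclic shifts |
| $E_m$ | The join of $m+1$ copies of $H$ |
| $\Phi$ | The standard normal distribution function |

A point of $E_m$ is a formal convex combination $e=\sum_{\iota=0}^m\omega_\iota h_\iota$ with $h_\iota\in H$. The complex $E_m$ is $m$-dimensional and $(m-1)$-connected, and $H$ acts freely on it.

We use the following results.

- **(F1) Prékopa [21].** Marginals of log-concave functions are log-concave.
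- **(F2) Caffarelli [22].** A probability measure with log-concave density relative to a nondegenerate Gaussian is the image of that Gaussian under a 1-Lipschitz map.
- **(F3) Euler classes (see [17]).** If $T^H=0$, the mod $p$ Euler class of $T$ is nonzero in the cohomology of the classifying space $BH$. It is a product of nonzero linear forms in the polynomial part of that ring.
- **(F4) Finner [23].** Let events $A_i$ depend on subsets $S_i$ of a family of independent variables. If each variable lies in at most $j$ of the $S_i$, then $\mathbb P(\bigcap_iA_i)\le\prod_i\mathbb P(A_i)^{1/j}$.
- **(F5) Rado [24].** Every probability measure on $\mathbb R^D$ has a *centerpoint*: a point such that each closed halfspace containing it has mass at least $1/(D+1)$.

### A.2 An Equivariant Zero Theorem

For $m\ge1$, let $X_m$ consist of the tuples $u=(u_i)_{i\in\mathbb Z_p}$ of vectors in $\mathbb R^{m+1}$ of the form

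$$u_i=\big(y_i,\ (1-|y|)(\mathbf 1_{i=i_0}-1/p)\big),\qquad y\in W\otimes\mathbb R^m,\quad|y|\le1,\quad i_0\in\mathbb Z_p .$$

Thus $X_m$ consists of $p$ copies of a ball, glued along their boundary sphere. Cyclic shifts of $i$ act freely on $X_m$, because $p$ is prime. Every $u\in X_m$ satisfies

$$\sum_iu_i=0,\qquad \tfrac13\le\sum_i|u_i|^2\le1. \tag{6}$$

Take a finite complete $p$-ary tree, whose nodes are words over $\mathbb Z_p$. Assign to each internal node $w$ a representation $T_w$ of $H$, of dimension $m_w\ge1$, that depends only on the level of $w$. Put $M=\prod_wX_{m_w}$.

Let $G$ be the iterated wreath product of copies of $\mathbb Z_p$. An element $g\in G$ is a choice of $g_w\in\mathbb Z_p$ at every internal node, and it acts on words by $g(wi)=g(w)(i+g_w)$. It acts on $M$ and on $\bigoplus_wW\otimes T_w$ by moving entry $(w,i)$ to position $(g(w),i+g_w)$. The action on $M$ is free, as one sees at a shortest $w$ with $g_w\ne0$.

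**Lemma 1 (Equivariant zeros).** *Let $T^H=0$ and $m_0=\dim T\ge1$. Every continuous $(H\times G)$-equivariant map*

$$E_{m_0}\times M\to T\oplus\bigoplus_wW\otimes T_w$$

*has a zero. Here $H$ acts trivially on $M$, and $G$ acts trivially on $E_{m_0}$ and $T$.*

*Proof.* Such a map is a section of a vector bundle over $(E_{m_0}/H)\times(M/G)$. We show that its Euler class with $\mathbb Z_p$ coefficients is nonzero. For odd $p$ the groups have odd order and preserve orientations. For $p=2$ orientations are irrelevant.

**Step 1: The tree factor.** The space $M$ is a union of $|G|$ closed cells, one for each choice of the indices $i_0$ at all nodes. The $y$-coordinates identify each cell with the same product of balls, and $G$ permutes the cells simply transitively.

Fix one cell $Q$. Its interior embeds in $M/G$. A point of $\partial Q$ with exactly one $y_w$ on its unit sphere lies in exactly $p$ cells, so its orbit meets $Q$ in exactly $p$ points. The maps identifying these points are linear in $y$ and preserve the product of balls and its orientation. Hence, outside a set of codimension two in $Q$, the boundary $\partial Q$ covers its image $p$ times with equal signs. It follows that $Q$ defines a mod $p$ cycle in $M/G$.

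Consider the bundle over $M/G$ with fiber $\bigoplus_wW\otimes\mathbb R^{m_w}$. Its section $u\mapsto(y_w)_w$ has a single zero, at the center of $Q$, and this zero is nondegenerate. Its Euler class $e_M$ therefore takes the value $\pm1$ on the cycle, so $e_M\ne0$.

**Step 2: The group factor.** Since $E_{m_0}$ is $(m_0-1)$-connected, the cohomology of $BH$ in degree $m_0$ injects into that of $E_{m_0}/H$. By (F3), the bundle over $E_{m_0}/H$ with fiber $T$ has Euler class $e_T\ne0$.

**Step 3: The product.** The second summand of our bundle restricts on each slice $\{*\}\times M/G$ to the bundle of Step 1. Its Euler class is therefore $1\times e_M$ plus terms of positive degree in the first factor. Multiplication by $e_T$ kills those terms, because $e_T$ has top degree. The total Euler class is $e_T\times e_M$, which is nonzero by the Künneth formula. ∎

### A.3 Softmax Splitting and Centers

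Let $H$ act orthogonally on a Euclidean space $\mathcal V$. Fix $R>0$ and $m_0\ge1$. Let $\mathcal P$ be the set of probability measures on $B(0,R)\subset\mathcal V$ with log-concave density, with the total variation metric. A measure is *$(m,\varepsilon)$-flat* if it gives mass at least $1-\varepsilon$ to the $\varepsilon$-neighborhood of an affine subspace of dimension at most $m$.

Let $\rho\in\mathcal P$ have mean $\bar x$. Let $(\theta_i)_{i\in\mathbb Z_p}$ be vectors with $\sum_i\theta_i=0$ and $\sum_i|\theta_i|^2\le1$. Define

$$s_i(x)=\frac{e^{\langle\theta_i,x-\bar x\rangle}}{\sum_je^{\langle\theta_j,x-\bar x\rangle}},\qquad\pi_i=\int s_i\,d\rho,\qquad\rho_i=s_i\rho/\pi_i. \tag{7}$$

Each $s_i$ is log-concave. Thus $\rho=\sum_i\pi_i\rho_i$ is a decomposition within $\mathcal P$, and it depends continuously on $\rho$ and $\theta$.

We iterate (7) along an *$m$-tree with $n$ repetitions*, defined as follows. Fix an orthonormal basis of $\mathcal V$. Let $\mathcal A$ contain one linear isometry $A:\mathbb R^{m+1}\to\mathcal V$ onto each coordinate subspace of dimension $m+1$. The tree has $n$ levels for each pair $(\iota,A)\in\{0,\dots,m_0\}\times\mathcal A$. Given $e=\sum_\iota\omega_\iota h_\iota\in E_{m_0}$ and parameters $u_w\in X_m$, a node $w$ on a level of type $(\iota,A)$ is split using

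$$\theta_i=\omega_\iota\,h_\iota A\,u_{w,i}. \tag{8}$$

These vectors are continuous in $(e,u)$. Replacing $e$ by $he$ replaces them by $h\theta_i$. If $m\ge\dim\mathcal V$, the tree is a single node.

**Lemma 2 (Flattening).** *For every $m\ge1$ and $\varepsilon>0$ there is $n$ with the following property. For every root measure in $\mathcal P$ and all parameters $(e,u)$, the $(m,\varepsilon)$-flat leaves of the $m$-tree have total weight at least $1-\varepsilon$.*

*Proof.* We may assume $m<\dim\mathcal V$. Constants below may depend on $p$, $R$, $m_0$ and $\mathcal V$, but not on $n$, $e$, $u$ or the root measure.

**Step 1: One split.** The log-sum-exp function is strongly convex on bounded subsets of $W$, and its gradient at $0$ is orthogonal to $W$. So there is $c>0$ with $\langle\operatorname{softmax}(z),z\rangle\ge c|z|^2$ for all $z\in W$ with $|z|\le2R$. Apply this to $z_i=\langle\theta_i,x-\bar x\rangle$ and integrate. If $\bar x_i$ is the mean of $\rho_i$, then

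$$c\sum_i\operatorname{Var}_\rho\langle\theta_i,x\rangle\le\sum_i\pi_i\langle\theta_i,\bar x_i-\bar x\rangle\le\Big(\sum_i\pi_i|\bar x_i-\bar x|^2\Big)^{1/2}. \tag{9}$$

**Step 2: A thin direction in each coordinate subspace.** Descend the tree at random according to the weights. The means of the visited measures form a martingale whose expected squared increments sum to at most $R^2$.

Choose $\iota$ with $\omega_\iota\ge1/(m_0+1)$, and fix $A\in\mathcal A$. On one of the $n$ levels of type $(\iota,A)$, the expected squared increment is at most $R^2/n$. By (6), (8) and (9), the covariance $K$ of the node visited on that level satisfies

$$\mathbb E\,\lambda_{\min}\big(A^\top h_\iota^\top Kh_\iota A\big)=O(n^{-1/2}). \tag{10}$$

Given that node, the expected covariance of the leaf is at most $K$, by the law of total variance. Since $\lambda_{\min}$ is concave and monotone, (10) also holds for the covariance of the leaf.

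**Step 3: Flatness.** Now let $K$ be the covariance of the leaf. Since $K\preceq R^2I$, every principal minor of $h_\iota^\top Kh_\iota$ of order $m+1$ has expectation $O(n^{-1/2})$. The sum of these minors is the elementary symmetric polynomial of degree $m+1$ in the eigenvalues of $K$. It is therefore at least $\lambda_{m+1}(K)^{m+1}$, where $\lambda_{m+1}(K)$ is the $(m+1)$-st largest eigenvalue.

For large $n$, Markov's inequality gives $\sum_{j>m}\lambda_j(K)\le\varepsilon^3$ with probability at least $1-\varepsilon$. Any such leaf is $(m,\varepsilon)$-flat by Chebyshev's inequality. ∎

**Lemma 3 (Centers).** *For $t>0$ and $0<\varepsilon<1$ there is a continuous map $c_t:\mathcal P\to\mathcal V$ that commutes with orthogonal maps and satisfies*

$$\rho\big(B(c_t(\rho),t)\big)\ge(1-\varepsilon)\sup_a\rho\big(B(a,t)\big).$$

*Proof.* The function $a\mapsto\rho(B(a,t))$ is continuous, not identically zero, and supported in $B(0,R+t)$. It is log-concave by (F1). Choose $\eta>0$ with $e^{-\eta(R+t)^2}\ge1-\varepsilon$. Let $c_t(\rho)$ be the maximizer of $\rho(B(a,t))e^{-\eta|a|^2}$, which is unique by strict log-concavity. This gives the inequality and the compatibility with orthogonal maps. Convergence in total variation implies uniform convergence of the objective, and hence convergence of its unique maximizer. ∎

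### A.4 The Two-Scale Waist Inequality

**Theorem 1 (Two-scale equivariant waist).** *Let $H=\mathbb Z_p^s$ act orthogonally on $\mathcal V$. Let $\nu$ be an invariant, centered, nondegenerate Gaussian measure with covariance eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, extended by zeros. Let*

$$g_1:\mathcal V\to T_1,\qquad g_2:\mathcal V\times\mathcal V\to T_2$$

*be continuous and equivariant, where $T_i^H=0$ and $m_i=\dim T_i\ge1$. For $0<\delta\le t$, let $Z$ be the closed set of points $v$ for which there are $a,b\in\mathcal V$ with*

$$|v-a|\le t,\qquad|v-b|\le\delta,\qquad g_1(a)=0,\qquad g_2(a,b)=0.$$

*Then, with independent standard normal variables $\zeta_j$,*

$$\nu(Z)\ge\Big(\frac\delta{3t}\Big)^{m_2}P(t),\qquad P(t)=\mathbb P\Big(\sum_{j\le m_1+m_2}\gamma_j\zeta_j^2\le t^2\Big).$$

*Proof.* Put $T=T_1\oplus T_2$ and $m_0=m_1+m_2$. Fix $R>0$ and $0<\varepsilon<\min(\delta,1)$. Take the trees of Lemma 2 and the centers of Lemma 3 for this $\varepsilon$.

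**Step 1: Two stages of splitting.** Start from $\nu$ conditioned on $B(0,R)$, and split it along an $m_0$-tree. Call the leaves of this tree *middle nodes*. For a middle node $w$ with measure $\rho_w$, put $a_w=c_t(\rho_w)$.

Condition $\rho_w$ on $B(a_w,t)$, and split the result along an $m_2$-tree, using the same $e\in E_{m_0}$. For each resulting leaf $ww'$, put $b_{ww'}=c_\delta(\rho_{ww'})$. The two stages form one complete tree, with parameter space $E_{m_0}\times M$. All measures and centers depend continuously on the parameters.

**Step 2: Solving the equations.** Give the leaf $ww'$ the label $g_2(a_w,b_{ww'})$. Working upward, give each node the unweighted average of its children's labels. At a middle node $w$, also append the component $g_1(a_w)$.

Consider the map that returns the label of the root and, for each internal node, the deviations of its children's labels from their average. The root label lies in $T$. The deviations lie in $W\otimes T$ in the first stage and in $W\otimes T_2$ in the second.

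An element of $G$ only relabels the nodes. An element $h\in H$ pushes every measure forward by $h$, by (8) and the invariance of $\nu$. The map is therefore equivariant, and Lemma 1 gives parameters at which it vanishes. All labels then vanish, so

$$B(a_w,t)\cap B(b_{ww'},\delta)\subset Z\quad\text{for every leaf }ww'. \tag{11}$$

**Step 3: Mass at the large scale.** Suppose $\rho_w$ is $(m_0,\varepsilon)$-flat. Let $U$ be the direction space of the corresponding affine subspace. Let $\nu_U$ and $\rho_U$ be the orthogonal projections of $\nu$ and $\rho_w$ onto $U$.

The density $f=d\rho_w/d\nu$ is log-concave. Given that its projection equals $z$, a $\nu$-distributed vector has the law of $Bz+Y$, where $B$ is linear and $Y$ is a Gaussian vector whose law does not depend on $z$. Hence $d\rho_U/d\nu_U(z)=\mathbb Ef(Bz+Y)$ is log-concave by (F1).

By (F2), some ball of radius $t-\varepsilon$ in $U$ has $\rho_U$-mass at least $\nu_U(B(0,t-\varepsilon))$. By eigenvalue interlacing, this is at least $P(t-\varepsilon)$. Flatness and Lemma 3 now give

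$$\rho_w\big(B(a_w,t)\big)\ge(1-\varepsilon)\big(P(t-\varepsilon)-\varepsilon\big).$$

**Step 4: Mass at the small scale.** Suppose $\rho_{ww'}$ is $(m_2,\varepsilon)$-flat. It is supported in $B(a_w,t)$. The projection of this ball onto the relevant affine subspace can be covered by at most $(1+2t/(\delta-\varepsilon))^{m_2}$ balls of radius $\delta-\varepsilon$. Therefore

$$\rho_{ww'}\big(B(b_{ww'},\delta)\big)\ge(1-\varepsilon)^2\Big(1+\frac{2t}{\delta-\varepsilon}\Big)^{-m_2}.$$

**Combining.** Sum over the flat nodes of both stages, using (11) and Lemma 2:

$$\nu(Z)\ge\nu\big(B(0,R)\big)(1-\varepsilon)^5\big(P(t-\varepsilon)-\varepsilon\big)\Big(1+\frac{2t}{\delta-\varepsilon}\Big)^{-m_2}.$$

Let $\varepsilon\to0$ and $R\to\infty$, and use $1+2t/\delta\le3t/\delta$. ∎

## B Storage Capacity and Its Extensions

Throughout this appendix, $k=L+1$.

### B.1 Storage by Principal Components

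**Lemma 4 (Achievability).** *Let $L\ge1$ and $N\le q_{L,D}(r)^{-1/k}$. With probability at least $1/2$, memory $i$ is among the $L$ highest scores in (1) throughout $B(\psi_i,r)$, for every $i$. If $L=1$, then on this event the balls are disjoint, and for all sufficiently large $\beta$ the update (1) maps each ball into itself as a contraction.*

*Proof.* The centroid minimizes the sum of squared distances. So $k$ given projected memories lie in a common ball of radius $r$ with probability at most $q_{L,D}(r)$. Some $k$ of them do so with probability at most $\binom Nkq_{L,D}(r)\le1/2$.

Suppose none do, and let $\varphi\in B(\psi_i,r)$. At most $L$ indices $j$ satisfy $|\Pi\varphi-\Pi\psi_j|\le r$. They include $i$, and they strictly outscore all other indices.

For $L=1$, the score margin has a positive minimum $\Delta$ on each compact ball. There the update differs from $\psi_i$ by $O(e^{-\beta\Delta})$, and its Jacobian is $O(\beta e^{-\beta\Delta})$. Both tend to zero as $\beta\to\infty$. ∎

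### B.2 Heavy Tuples

Fix a continuous kernel, an index set $H$ of size $k$, and an integer $n\ge1$. For each $h\in H$, let $\mathcal X_h$ be an independent sample of $n$ points from $\mu$.

For $S\subset H$, call a tuple $x_S=(x_h)_{h\in S}$ *$t$-heavy* if, with probability at least $2^{-k(k-|S|)}$, it can be completed to a $t$-colliding $k$-tuple by choosing $x_h\in\mathcal X_h$ for $h\notin S$. A full tuple is $t$-heavy exactly when it $t$-collides. If each entry of a $t$-heavy tuple moves by at most $\delta$, the result is $(t+\delta)$-heavy.

Call a tuple *$t$-minimal* if it is $t$-heavy and none of its proper sub-tuples, including the empty one, is $t$-heavy. Collision is a closed condition, so these definitions give Borel sets.

**Lemma 5 (Minimal tuples are rare).** *For nonempty $S$, the set $\mathcal M$ of $t$-minimal tuples indexed by $S$ satisfies $\mu^S(\mathcal M)<n^{-|S|}$.*

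*Proof.* Suppose not. Choose a maximal $S'\subsetneq S$ for which some section

$$\Lambda=\{x_U:(x_{S'},x_U)\in\mathcal M\},\qquad U=S\setminus S',$$

has measure at least $n^{-|U|}$. The empty set qualifies, so such an $S'$ exists. By maximality, fixing the coordinates in any nonempty $U'\subset U$ leaves a section of $\Lambda$ of measure at most $n^{-|U\setminus U'|}$. This is trivial for $U'=U$.

Let $Y$ count the tuples of $\prod_{h\in U}\mathcal X_h$ that lie in $\Lambda$. Then $\mathbb EY\ge1$. In $\mathbb EY^2$, pairs that share no sample point contribute at most $(\mathbb EY)^2$. For each nonempty $U'$, pairs that share exactly the positions in $U'$ contribute at most $\mathbb EY$. Hence

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{(\mathbb EY)^2+(2^k-1)\mathbb EY}\ge2^{-k}.$$

The samples indexed outside $S$ are independent of $Y$ and of the tuple it finds. So $x_{S'}$ can be completed to a collision with probability at least $2^{-k}2^{-k(k-|S|)}\ge2^{-k(k-|S'|)}$. Thus $x_{S'}$ is $t$-heavy. But it is a proper sub-tuple of an element of $\mathcal M$, a contradiction. ∎

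### B.3 Optimal Storage Capacity

**Theorem 2 (Capacity over all kernels).** *Let $k=L+1$ be a prime power and $\kappa=2^L-1$. There is a constant $C_L\ge1$, depending only on $L$, such that the following holds. Every continuous $F:\mathbb R^d\to\mathbb R^D$ stores $N$ independent $\mathcal N(0,\Gamma)$ memories, with radius $r>0$ and list size $L$, with probability at most*

$$2e^{-N/N_0},\qquad N_0=N_0(r)=C_L\Big(\frac{D^{L\kappa}}{q_{L,D+\kappa}(r)}\Big)^{1/k}. \tag{12}$$

*In particular, (3) and (4) hold, after adjusting the constant.*

*Proof.* Write $k=p^s$ and take $H=\mathbb Z_p^s$ as the index set in B.2. Suppose $n$ is such that the empty tuple is not $r$-heavy. We bound $n$ from above. Put

$$\delta=\frac r{(6k+2)(D+\kappa+1)},\qquad t_j=r-6j\delta,\qquad\tau=r-(6k+2)\delta .$$

**Step 1: Rare sets that cover the collisions.** For nonempty $S\subset H$, let $A_S$ be the set of $t_{|S|}$-heavy tuples $x_S$ such that no nonempty proper sub-tuple $x_{S'}$ is $t_{|S'|}$-heavy. Every $t_k$-colliding tuple has a sub-tuple in some $A_S$. Indeed, one can take a smallest nonempty $S$ for which $x_S$ is $t_{|S|}$-heavy.

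Measure the distance between tuples by the largest distance between corresponding entries. Let $A_S^+$ be the open $3\delta$-neighborhood of $A_S$. Every tuple in $A_S^+$ is $(t_{|S|}+3\delta)$-heavy. No nonempty proper sub-tuple is heavy at that radius, because $t_{|S|}+6\delta\le t_{|S'|}$ for $S'\subsetneq S$. The empty tuple is not heavy at that radius either, because $t_{|S|}+3\delta\le r$. Lemma 5 gives

$$\mu^S(A_S^+)<n^{-|S|}.$$

For $x\sim\mu^H$, let $\mathcal E_S$ be the event that $x_{S+h}\in A^+_{S+h}$ for every $h\in H$. The $k$ translates $S+h$, counted with multiplicity, cover each index exactly $|S|$ times. So (F4) gives $\mathbb P(\mathcal E_S)\le n^{-k}$, and

$$\mathbb P\Big(\bigcup_{S\ne\emptyset}\mathcal E_S\Big)\le2^kn^{-k}. \tag{13}$$

**Step 2: The equivariant equations.** Write $x_h=c+v_h$, where $c$ is the centroid. The vector $v$ lies in

$$\mathcal V=\Big\{v\in(\mathbb R^d)^H:\sum_hv_h=0\Big\},$$

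on which $H$ acts by translating indices. It is independent of $c$. Its law is an invariant Gaussian whose covariance has each $\lambda_j$ as an eigenvalue $L$ times.

Put $\ell_S(x)=\min\{r,\operatorname{dist}(x_S,A_S)\}$, with $\ell_S=r$ if $A_S$ is empty. These functions are 1-Lipschitz. Collision is symmetric in the indices, so translation by $h$ carries $\ell_S$ to $\ell_{S+h}$.

Condition on $c$. Let $g_1(a)$ be the family $(F(c+a_h))_{h\in H}$ minus its mean. Let $g_2(a,b)$ consist of two parts:

1. the family $(\ell_S(c+b))_{\emptyset\ne S\subsetneq H}$, minus its mean on each $H$-orbit of subsets;
2. the family $(|b_h-a_h|)_{h\in H}$, minus its mean.

For $k=2$ the second part vanishes identically, and we omit it. Both maps are continuous and equivariant, with values in representations that have no nonzero fixed vector.

The first representation has dimension $m_1=LD$. For $k=2$, the second has dimension $m_2=1$. For $k\ge3$, there are at least $k-1$ orbits of nonempty proper subsets, so $m_2\le2^k-2=2\kappa$. In every case $m_2\le L\kappa$.

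**Step 3: Balanced tuples lie in the rare events.** Apply Theorem 1 with $t=\sqrt k\,\tau$, and let $v\in Z$ have witnesses $a,b$. The numbers $|b_h-a_h|$ are all equal, and $|b-a|\le\sqrt k\,\tau+\delta$. Hence

$$|v_h-a_h|\le\tau+2\delta=t_k\quad\text{for all }h.$$

The values $F(c+a_h)$ also coincide, so $x=c+v$ is a $t_k$-collision. By Step 1, $x_S\in A_S$ for some nonempty $S$.

If $S=H$, then $x\in\mathcal E_H$. Otherwise $\ell_S(x)=0$, and for every $h$,

$$\ell_{S+h}(x)\le\ell_{S+h}(c+b)+\delta=\ell_S(c+b)+\delta\le2\delta .$$

Thus $x\in\mathcal E_S$. Since $m_1+m_2\le L(D+\kappa)$, Theorem 1 and averaging over $c$ give

$$\mathbb P\Big(\bigcup_{S\ne\emptyset}\mathcal E_S\Big)\ge\Big(\frac\delta{3\sqrt k\,\tau}\Big)^{L\kappa}q_{L,D+\kappa}(\tau). \tag{14}$$

**Step 4: Probability and storage.** Scaling a subset of $\mathbb R^m$ by a factor $\theta\le1$ multiplies its standard Gaussian measure by at least $\theta^m$. Since $\tau/r=1-1/(D+\kappa+1)$, this gives

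$$q_{L,D+\kappa}(\tau)\ge(\tau/r)^{L(D+\kappa)}q_{L,D+\kappa}(r)\ge e^{-L}q_{L,D+\kappa}(r).$$

Comparing (13) and (14), we obtain $n^k\le C'_LD^{L\kappa}/q_{L,D+\kappa}(r)$ for a constant $C_L'\ge1$.

Now let $n$ be the smallest integer that violates this inequality. Then the empty tuple is $r$-heavy. In other words, $kn$ independent memories contain $k$ that $r$-collide with probability at least $2^{-k^2}$. Dividing the memories into disjoint groups of size $kn$ bounds the storage probability by

$$\big(1-2^{-k^2}\big)^{\lfloor N/(kn)\rfloor}\le2\exp\big(-2^{-k^2}N/(kn)\big).$$

This proves (12). Lemma 4 supplies the lower bounds in (3) and (4). ∎

### B.4 Learned Kernels, Other Distributions, and Discontinuous Kernels

**Corollary 1.** *Let $L+1$ be a prime power, and let $N_0$ be as in (12).*

1. *Suppose the kernel is chosen, after seeing the Gaussian memories, from a fixed family of $2^P$ continuous kernels. The storage probability is at most $2^{P+1}e^{-N/N_0(r)}$.*
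2. *Suppose the memories are the images of independent $\mathcal N(0,\Gamma)$ vectors under a fixed $\Lambda$-Lipschitz map. Then (12) holds with $N_0(r/\Lambda)$ in place of $N_0(r)$.*
3. *Let $L=1$, and let $F$ be any fixed map, continuous or not. Consider the event that there are keys $z_j$ and biases $b_j$ for which, for every $i$, memory $i$ has the strictly largest score $\langle z_j,F(\varphi)\rangle+b_j$ throughout $B(\psi_i,r)$. For Gaussian memories, its outer probability is at most $2e^{-N/N_0(r)}$.*

*Proof.* The first claim is a union bound. For the second, apply Theorem 2 to the composition of the kernel with the Lipschitz map.

For the third, the stated event implies that the convex hulls of the sets $F(B(\psi_i,r))$ are disjoint. Take a locally finite continuous partition of unity $(\chi_\alpha)$, with $\chi_\alpha$ supported in $B(y_\alpha,\varepsilon)$. The map $f=\sum_\alpha\chi_\alpha F(y_\alpha)$ is continuous, and

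$$f\big(B(x,r-\varepsilon)\big)\subset\operatorname{conv}F\big(B(x,r)\big).$$

So $f$ stores the memories with radius $r-\varepsilon$. Apply Theorem 2 and let $\varepsilon\to0$. ∎

### B.5 Random Query Noise

**Theorem 3 (Retrieval of all noisy queries).** *Let the memories be independent $\mathcal N(0,\Gamma)$ vectors, and let $F:\mathbb R^d\to\mathbb R^D$ be fixed and measurable. Let keys $z_j$ and biases $b_j$ be measurable functions of the memories. Put $y_i=\psi_i+\sigma\xi_i$, with $\sigma>0$ and independent standard Gaussian vectors $\xi_i$. Say that retrieval succeeds if, for every $i$, the score $\langle z_j,F(y_i)\rangle+b_j$ is uniquely maximized at $j=i$. For an absolute constant $C$, the success probability is at most*

$$2e^{-N/N_*},\qquad N_*=e^{C\sqrt{D\log(D+1)}}\prod_{j\le D+1}\big(1+\lambda_j/\sigma^2\big)^{1/4}.$$

*The scores (1) succeed with probability at least $1/2$ whenever $N\le\prod_{j\le D}\big(1+\lambda_j/(2\sigma^2)\big)^{1/4}$.*

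*Proof.* **Step 1: A continuous choice of deep points.** Let $\nu_y$ be the law of $F(y+\sigma\xi)$. The total variation distance between $\nu_y$ and $\nu_{y'}$ is at most $|y-y'|/(2\sigma)$. Take the partition of unity from B.4 with $\varepsilon=\sigma/(D+1)$. By (F5), each $\nu_{y_\alpha}$ has a centerpoint $w_\alpha$. Put $f=\sum_\alpha\chi_\alpha w_\alpha$.

A closed halfspace containing $f(y)$ contains some $w_\alpha$ with $|y-y_\alpha|\le\varepsilon$. It therefore has $\nu_y$-mass at least

$$\frac1{2(D+1)}\ge\Phi(-z_*),\qquad z_*=\sqrt{2\log(D+1)} .$$

**Step 2: A collision causes an error.** Suppose $\psi_i$ and $\psi_j$ $r$-collide under $f$, at the value $w$. After exchanging $i$ and $j$ if necessary, $w$ lies in the set of feature vectors where $j$ scores at least as high as $i$. This set is a closed halfspace or the whole space. So it has $\nu_y$-mass at least $\Phi(-z_*)$ for some $y\in B(\psi_i,r)$.

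By the Neyman–Pearson lemma, shifting the mean of $\mathcal N(y,\sigma^2I)$ by at most $r$ lowers $\Phi^{-1}$ of any probability by at most $r/\sigma$. Given the memories, query $i$ thus fails with probability at least $\vartheta=\Phi(-z_*-r/\sigma)$.

By Theorem 2 with $L=1$, a group of $\lceil2N_0\rceil\le3N_0$ memories contains a collision under $f$ with probability at least $1/2$. These events are independent for disjoint groups. Given the memories, the errors of different queries are also independent. The success probability is therefore at most

$$(1-\vartheta/2)^{\lfloor N/(3N_0)\rfloor}\le2\exp\big(-\vartheta N/(6N_0)\big). \tag{15}$$

**Step 3: Choice of radius.** Let $Y=\sum_{j\le D+1}\lambda_j\zeta_j^2/(2\sigma^2)$, so that $q_{1,D+1}(r)=\mathbb P(Y\le r^2/\sigma^2)$. Put $I=\prod_{j\le D+1}(1+\lambda_j/\sigma^2)^{-1/2}$. Then

$$\int_0^\infty\mathbb P(Y\le s)e^{-s}ds=\mathbb Ee^{-Y}=I,\qquad\int_0^\infty s\,\mathbb P(Y\le s)e^{-s}ds=\mathbb E\big[(1+Y)e^{-Y}\big]\le\frac{D+3}2I .$$

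So at least half of the first integral comes from $s\le D+3$. Hence there is $r>0$ with

$$r^2\le(D+3)\sigma^2,\qquad q_{1,D+1}(r)\,e^{-r^2/\sigma^2}\ge\frac I{2(D+3)} .$$

For $z\ge0$ we have $\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$. At this radius, therefore,

$$\vartheta\ge\exp\big(-r^2/(2\sigma^2)-O(\sqrt{D\log(D+1)})\big).$$

Together with (12), this gives $6N_0/\vartheta\le N_*$, and (15) proves the upper bound.

**Step 4: Principal components.** Under (1), a given competitor $j$ defeats target $i$ with probability

$$\mathbb E\,\Phi\Big(-\frac{|\Pi(\psi_i-\psi_j)|}{2\sigma}\Big)\le\frac12\,\mathbb E\,e^{-|\Pi(\psi_i-\psi_j)|^2/(8\sigma^2)}=\frac12\prod_{j'\le D}\Big(1+\frac{\lambda_{j'}}{2\sigma^2}\Big)^{-1/2}.$$

A union bound over ordered pairs completes the proof. ∎

### B.6 The Extra Feature Is Necessary

Let $\Gamma=I$ and fix $d>D$. As $r\to0$, the lower and upper bounds in (3) have orders $r^{-D/2}$ and $r^{-(D+1)/2}$. For odd $D$, nonlinear kernels approach the upper order.

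**Proposition 1.** *Let $D$ be odd and $0<\eta<1/2$. Let $\Gamma=I$ and $d=Dn$, where $n\ge(D+1)/\eta$ is an integer. For all sufficiently small $r$,*

$$N_1(D,r)\ge\big\lfloor r^{-(1-2\eta)(D+1)/2}\big\rfloor .$$

*Proof.* Tile $\mathbb R^n$ by cubes of side $s=r^\eta$, and move each face of each cube inward by $r$. By the Tietze extension theorem, there is a continuous $f:\mathbb R^n\to\mathbb R$ that takes distinct constant values on the shrunken cubes. Let $F$ apply $f$ to each of $D$ blocks of $n$ coordinates.

Call a block of a memory *unsafe* if it lies within $2r$ of a face of the original tiling. This has probability $O(r/s)$, independently over blocks. If a block is safe, the corresponding feature is constant on $B(\psi_i,r)$.

Suppose every memory has at most $(D-1)/2$ unsafe blocks, and no two memories share a cube in any block. Any two memories then have a block that is safe for both, and its feature separates them. The supposition fails with probability at most

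$$O\big(N(r/s)^{(D+1)/2}\big)+DN^2s^n,$$

where the implied constant depends on $D$ and $n$. For the stated $N$, both terms tend to zero as $r\to0$. ∎

**Remark (Losing a small fraction of the memories).** Use the same kernel with $D=1$, $s=\sqrt r$ and $N=\lfloor r^{-n/4}\rfloor$. As $r\to0$, a given memory is safe and alone in its cube with probability tending to one. A lookup read-out retrieves every such memory from its whole ball. For $n>4$, this load exceeds the bound $O(1/r)$ in (3). Theorem 2 therefore does not extend to a criterion under which only most memories must be stored.
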